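\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\mP}{\mathcal P}
\newcommand{\mX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\dpar}{d_{\mathrm{par}}}
\newcommand{\Proj}{\operatorname{Proj}_{\mP}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{CSG: Sharp almost sure convergence rates for the last iterate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The continuous stochastic gradient method (CSG) recombines all past gradient samples by design dependent nearest neighbor weights. Its known convergence theorems are qualitative, and a rate for the iterates has only been conjectured. We determine the almost sure rate of the last iterate. For a strongly convex objective, any distribution with bounded support in dimension $d\ge2$, and stepsizes $n^{-a}$ with $0<a<1$, the error is $O(n^{-a/d})$. This holds for all four standard choices of weights, and an example shows that it cannot be improved. The analysis extends to nonconvex objectives with a {\L}ojasiewicz inequality. Without any such condition, all accumulation points are stationary if $a>d/(d+2)$. For constant stepsizes, the conjectured almost sure rate is false: on a strongly convex problem, the error can exceed a multiple of $(\log n)^{-2/d}$ infinitely often. The conjectured rate does hold for the time average of the error, and for the last iterate with stepsizes of order $\log n/n$.
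\end{abstract}

\section{Introduction}

Many problems in optimal design and learning take the form
\begin{equation}\label{eq:problem}
\min_{\theta\in\mP}\ J(\theta):=\int_{\mX}j(\theta,x)\,\mu(\mathrm dx),
\end{equation}
where $\mu$ is a probability measure on $\mX\subset\R^{\dpar}$. The stochastic gradient method \cite{RM} uses each gradient sample once. When samples are expensive it pays to keep them, as the stochastic average gradient method \cite{SAG} does for finite sums. The \emph{continuous stochastic gradient method} (CSG) \cite{CSG0} does so for integrals, using a nearest neighbor model of the integrand.

Pflug, Grieshammer, Uihlein and Stingl \cite{source} analyze CSG for four choices of integration weights. They assume a lower bound on the $\mu$-measure of small balls and stepsizes $\underline S n^{-1}\le\tau_n\le\overline S n^{-a}$ with $a>1-1/\max\{\dpar,2\}$. Their main theorem then gives
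\begin{equation}\label{eq:old}
\liminf_{n\to\infty}\E\big[\|\Proj(\theta_n-t\nabla J(\theta_n))-\theta_n\|^2\big]=0\qquad(t\ge0).
\end{equation}
In \cite{PartI}, the same authors remove the condition on small balls and prove convergence for constant stepsizes and line searches, under additional conditions on the stationary points or stationary values of $J$. Neither paper gives a rate. On heuristic and numerical grounds, \cite[Claim~4.1]{PartII} predicts the almost sure rate
\begin{equation}\label{eq:conj}
\|\theta_n-\theta^*\|=O\big(\log n\cdot n^{-1/\max\{2,\dpar\}}\big)
\end{equation}
for empirical weights and a constant stepsize $\tau<2/L_J$, where $L_J$ is the Lipschitz constant of $\nabla J$.

The obstacle to such a result is that the error in the CSG direction is biased and depends on the whole trajectory. Geiersbach, Pflug and Uihlein \cite{CARGO} recently avoided it by changing the algorithm. Their unbiased method CARGO integrates the nearest neighbor model exactly with respect to $\mu$. On strongly convex problems of effective dimension $d$, it attains the minimax root mean square rate $n^{-1/2-1/d}$. That rate is faster than those below, but its proof relies on unbiasedness and does not apply to CSG.

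We study the unmodified method, with all four weights and without a lower bound on the measure of balls. Let $d$ denote $\dpar$, or a smaller covering exponent of the support of $\mu$. The following statements hold almost surely.
\begin{enumerate}
\item If $\tau_n\le\overline Sn^{-a}$ with $a>d/(d+2)$ and $\sum\tau_n=\infty$, then $J(\theta_n)$ converges and every accumulation point is stationary. In particular, \eqref{eq:old} holds with a full limit. This range of $a$ contains that of \cite{source} and is strictly larger if $\dpar\ne2$.
\item Under a {\L}ojasiewicz inequality, every $a\in(0,1]$ is admissible, and we obtain rates for the last iterate. For strongly convex $J$, $d\ge2$ and $\tau_n=\tau n^{-a}$ with $0<a<1$, the rate is $\|\theta_n-\theta^*\|=O(\tau_n^{1/d})$.
\item The rate $\tau_n^{1/d}$ is attained on an example. For constant stepsizes there is no polynomial rate at all, even for strongly convex $J$ and arbitrarily small $\tau$. Hence \eqref{eq:conj} is false.
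\item For strongly convex $J$, the bound \eqref{eq:conj} becomes true if the error is averaged over time, or if the constant stepsize is replaced by $\log(n+1)/n$.
\end{enumerate}

Several ingredients of the upper bounds come from earlier work. Comparing the nearest neighbor with a window of recent samples is the approach of \cite{source}. We control this window by the lengths of the steps actually taken and absorb the resulting error into the descent. A related absorption appears in \cite[Lemma~3.6]{CARGO}, and Lyapunov functions containing past steps are standard for delayed gradient methods \cite{SHY,SSLL}. Our use of the {\L}ojasiewicz inequality follows the approach to perturbed gradient search in \cite{Tadic,TD}. Dyadic partitions are a classical tool for empirical measures \cite{Dudley}. To our knowledge, the construction behind the lower bounds is new.

The paper is organized as follows. Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:conv} contains the upper bounds, including the main theorem. Section~\ref{sec:sharp} proves the lower bounds.

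\section{Problem setting and definitions}\label{sec:setting}

The following assumption is in force throughout.

\begin{assumption}[Regularity of the data]\label{ass:reg}
The set $\mP\subset\R^{d_{\mathrm{des}}}$ is nonempty, compact and convex, and carries the Euclidean norm $\|\cdot\|$. The set $\mX\subset\R^{\dpar}$ is open and bounded, carries an arbitrary norm $\|\cdot\|_\mX$, and contains $K:=\operatorname{supp}\mu$. We have $j\in C^1(\mP\times\mX)$, and there are $C_g,L>0$ such that $g:=\nabla_\theta j$ satisfies
\[
\|g(\theta,x)\|\le C_g,\qquad \|g(\theta,x)-g(\theta',x')\|\le L\big(\|\theta-\theta'\|+\|x-x'\|_\mX\big).
\]
\end{assumption}

Thus $\nabla J=\int g(\cdot,x)\,\mu(\mathrm dx)$ is $L$-Lipschitz. The measure enters our bounds only through the size of its support.

\begin{definition}[Covering exponent]\label{def:dim}
We fix real numbers $d\ge1$ and $A\ge\max\{1,\diam K\}$ such that, for every integer $i\ge0$, the set $K$ has a Borel partition $\mathcal Q_i$ into at most $A2^{id}$ cells of diameter at most $A2^{-i}$.
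\end{definition}

The choice $d=\dpar$ is always possible. Below, $C$ denotes a constant that is independent of the iteration index and may change from line to line. The threshold in ``for large $n$'' and the constants in $O(\cdot)$ may depend on the realization of the samples.

\section{The algorithm}\label{sec:alg}

Let $Y_1,Y_2,\dots$ be independent with law $\mu$, and let $\mu_N$ be the empirical measure of the first $N$ of them. Put $N_n:=\lfloor n^\beta\rfloor$, where $\beta\ge1$ for inexact hybrid weights and $\beta=1$ otherwise. Starting from a given $\theta_1\in\mP$, step $n$ of CSG is as follows.
\begin{enumerate}
\item Draw $Y_{N_{n-1}+1},\dots,Y_{N_n}$, call the first of them $X_n$, and evaluate $g(\theta_n,X_n)$.
\item Compute weights $\alpha_1,\dots,\alpha_n$ and the direction $\hat G_n:=\sum_{k=1}^n\alpha_kg(\theta_k,X_k)$.
\item Choose $\tau_n>0$ and set $\theta_{n+1}:=\Proj(\theta_n-\tau_n\hat G_n)$, where $\Proj$ is the orthogonal projection.
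\end{enumerate}

\subsection{Calculating the weights}

For $x\in K$ let
\[
Z_n(x):=\min_{k\le n}\big(\|\theta_n-\theta_k\|+\|x-X_k\|_\mX\big),
\]
and let $k_n^0(x)$ be a minimizing index. Let $\pi_n(x)$ be a point nearest to $x$ among $X_1,\dots,X_n$. In both cases, ties go to the smallest index. The four weights of \cite{source} can be written as
\[
\alpha_k=\lambda_n(\{x\in K:k_n(x)=k\})
\]
with the following choices.
\begin{center}
\begin{tabular}{c|cccc}
 & exact & empirical & exact hybrid & inexact hybrid\\ \hline
$\lambda_n$ & $\mu$ & $\mu_n$ & $\mu$ & $\mu_{N_n}$\\
$k_n$ & $k^0_n$ & $k^0_n$ & $k^0_n\circ\pi_n$ & $k^0_n\circ\pi_n$
\end{tabular}
\end{center}
We call the index $k$ and the design $\theta_k$ \emph{active} in step $n$ if $\alpha_k>0$. In all four cases,
\begin{equation}\label{eq:three}
\|\theta_n-\theta_{k_n(x)}\|+\|x-X_{k_n(x)}\|_\mX\le3Z_n(x).
\end{equation}
Indeed, for hybrid weights the left side is at most $Z_n(\pi_n(x))+\|x-\pi_n(x)\|_\mX$. Moreover, $Z_n$ is $1$-Lipschitz and $\|x-\pi_n(x)\|_\mX\le Z_n(x)$.

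We set $s_n:=0$ for exact and exact hybrid weights. For the other two we set $s_n:=(n^{-\beta}\log\log n)^{1/2}$, $n\ge3$.

\section{Convergence analysis}\label{sec:conv}

\subsection{Optimality conditions and assumptions}

With $\mathcal N_\mP(\theta)$ the normal cone of $\mP$ at $\theta$, define
\[
\rho(\theta):=\|\Proj(\theta-\nabla J(\theta))-\theta\|,\qquad
\bar\rho(\theta):=\dist\big(-\nabla J(\theta),\mathcal N_\mP(\theta)\big).
\]
Both functions vanish exactly at the stationary points. Since $\Proj$ is nonexpansive and $\Proj(\theta+w)=\theta$ for $w\in\mathcal N_\mP(\theta)$, the function $\rho$ is $(2+L)$-Lipschitz and $\rho\le\bar\rho$.

\begin{assumption}[Steplength]\label{ass:step}
There are $a\in(0,1]$, $b\ge0$ and $\overline S>0$ such that, almost surely, $\sum_n\tau_n=\infty$ and
\[
\tau_n\le\bar\tau_n:=\overline Sn^{-a}(\log n)^b\quad\text{for large }n.
\]
\end{assumption}

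The stepsizes need not be monotone or deterministic. Our rates are expressed through
\begin{equation}\label{eq:eps}
\eps_n:=\bar\tau_n^{1/d}+\bar\tau_n\log n+s_n,
\end{equation}
which is eventually decreasing and tends to zero.

\begin{assumption}[{\L}ojasiewicz inequality]\label{ass:loj}
There are a finite set $\mathcal C\subset\R$, an exponent $\gamma\in[\frac12,1)$ and $C_J>0$ such that
$\dist(J(\theta),\mathcal C)^\gamma\le C_J\,\bar\rho(\theta)$ for all $\theta\in\mP$.
\end{assumption}

These two assumptions are used only where we say so.

\begin{remark}[Examples for Assumption~\ref{ass:loj}]\label{rem:loj}
If $J$ is $\nu$-strongly convex, then $J-\min_\mP J\le\bar\rho^2/(2\nu)$, so $\gamma=\frac12$ is admissible. The assumption also holds, with some $\gamma$, if $\mP$ is semialgebraic and $J$ is semialgebraic or analytic near $\mP$. In that case, by \cite[Theorem~3.1]{BDL}, each stationary point $\bar\theta$ has a neighborhood on which $|J-J(\bar\theta)|^{\gamma}\le C\bar\rho$ for some $\gamma<1$. Finitely many of these neighborhoods cover the stationary set, and $\rho$ is bounded away from zero outside them.
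\end{remark}

\subsection{Error in the search direction}

We estimate $e_n:=\|\hat G_n-\nabla J(\theta_n)\|$. The exceptional events in this subsection involve only the samples, so the estimates hold for every sequence of designs.

\begin{definition}[Spread sets]
For a finite nonempty set $S\subset K$, let $U_i(S)$ be the union of the cells of $\mathcal Q_i$ that do not meet $S$. For $m\in\N$ and $t\ge0$, we call $S$ \emph{$(m,t)$-spread} if
\[
\mu(U_i(S))\le\frac{A2^{id}+i+t}{m}\qquad\text{for all }i\ge1.
\]
\end{definition}

\begin{lemma}\label{lem:spread}
A set of $m$ independent samples from $\mu$ is $(m,t)$-spread with probability at least $1-e^{-t}$.
\end{lemma}

\begin{proof}
There are at most $2^{A2^{id}}$ unions of cells of $\mathcal Q_i$. A fixed union $U$ contains no sample with probability at most $e^{-m\mu(U)}$. Hence the probability of failure is at most $\sum_{i\ge1}2^{A2^{id}}e^{-A2^{id}-i-t}\le e^{-t}$.
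\end{proof}

\begin{lemma}\label{lem:lil}
There is a deterministic $C$ such that, almost surely, for large $n$,
\[
\sup_{\theta\in\mP}\Big\|\int g(\theta,x)\,\lambda_n(\mathrm dx)-\nabla J(\theta)\Big\|\le Cs_n .
\]
\end{lemma}

\begin{proof}
Only $\lambda_n=\mu_{N_n}$ needs a proof, and we recall the standard one. Put
\[
\Phi_N:=\sup_{\theta\in\mP}\Big\|\sum_{i\le N}\big(g(\theta,Y_i)-\nabla J(\theta)\big)\Big\|.
\]
The functions $g(\theta,\cdot)$ are uniformly bounded and uniformly Lipschitz in a bounded finite-dimensional parameter. For such a class, $\E\Phi_N\le C\sqrt N$ \cite[Example~19.7 and Corollary~19.35]{vdV}. Changing one sample changes $\Phi_N$ by at most $2C_g$, so $\E e^{s(\Phi_N-\E\Phi_N)}\le e^{s^2NC_g^2/2}$ for $s>0$ by the bounded differences estimate \cite{McD}. As $(\Phi_N)$ is a submartingale, Doob's inequality gives
\[
\Prob\Big(\max_{k\le N}\Phi_k>C\sqrt N+z\Big)\le e^{-z^2/(2NC_g^2)}\qquad(z>0).
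\]
Take $N=2^i$ and $z=2C_g\sqrt{N\log i}$, and apply the Borel--Cantelli lemma.
\end{proof}

\begin{theorem}[Error in the gradient approximation]\label{thm:error}
There is a deterministic $C$ such that the following holds almost surely for large $n$. If $1\le m\le n$, $t\ge0$, $W\subset\{1,\dots,n\}$, and $\{X_k:k\in W\}$ is $(m,t)$-spread, then
\[
e_n\le3L\max_{k\in W}\|\theta_n-\theta_k\|+C\Big(m^{-1/d}+\frac{t+\log m}{m}+s_n\Big).
\]
\end{theorem}

\begin{proof}
Put $S:=\{X_k:k\in W\}$. Since $\hat G_n=\int g(\theta_{k_n(x)},X_{k_n(x)})\,\lambda_n(\mathrm dx)$, inequality \eqref{eq:three} and Lemma~\ref{lem:lil} give
\[
e_n\le3L\int Z_n\,\mathrm d\lambda_n+Cs_n
\le3L\max_{k\in W}\|\theta_n-\theta_k\|+3L\int\dist(x,S)\,\lambda_n(\mathrm dx)+Cs_n .
\]
For a fixed Borel set $U$ we have $\E e^{N\mu_N(U)}\le e^{2N\mu(U)}$, and hence
\begin{equation}\label{eq:chernoff}
\Prob\big(\mu_N(U)>2\mu(U)+z/N\big)\le e^{-z}.
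\end{equation}
We apply this with $z=A2^{id}+i+2\log N$ to all unions of cells of $\mathcal Q_i$ and all $i\ge1$. The total probability of failure is at most $N^{-2}$, so almost surely there is no failure for large $N$. Since $N_n\ge m$, it follows for both choices of $\lambda_n$ that
\[
\lambda_n(U_i(S))\le C\,\frac{2^{id}+t+\log m}{m}\qquad(i\ge1).
\]
With $i_0:=\lceil d^{-1}\log_2m\rceil$, every $x\in K$ satisfies
\[
\dist(x,S)\le A2^{-i_0}+\sum_{i=1}^{i_0}A2^{1-i}\,1_{U_i(S)}(x).
\]
Integrating and using $\sum_{i=1}^{i_0}2^{i(d-1)}\le C(m^{1-1/d}+\log m)$ completes the proof.
\end{proof}

\subsection{Diminishing stepsizes}

To absorb the first term in Theorem~\ref{thm:error}, we add a fading memory of past steps to the objective. Let $H:=1/(32L)$, $E_1:=0$ and
\[
D_n:=\frac{\|\theta_{n+1}-\theta_n\|}{\tau_n},\qquad
E_{n+1}:=e^{-\tau_n/H}E_n+\tau_nD_n^2,\qquad
V_n:=J(\theta_n)+\tfrac14E_n .
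\]

\begin{lemma}[Descent with memory]\label{lem:descent}
Let Assumption~\ref{ass:step} hold. There is $c>0$, depending only on $L$, such that almost surely $(E_n)$ is bounded and, for large $n$,
\begin{align}
V_{n+1}&\le V_n-c\tau_n\big(D_n^2+E_{n+1}+\bar\rho(\theta_{n+1})^2\big)+C\tau_n\eps_n^2,\label{eq:descent}\\
\rho(\theta_n)^2+E_n&\le C\Big(\sup_{k\ge n}|V_k-V_n|+\eps_n^2\Big).\label{eq:last}
\end{align}
\end{lemma}

\begin{proof}
Let $m:=\lfloor\min\{H,\overline S\}/(2\bar\tau_n)\rfloor$ and $W:=\{n-m+1,\dots,n\}$. For large $n$ we have $1\le m\le n/2$ and $\sum_{k\in W}\tau_k\le2m\bar\tau_n\le H$. For $k\in W$, the Cauchy--Schwarz inequality yields
\[
\|\theta_n-\theta_k\|^2\le H\sum_{i=k}^{n-1}\tau_iD_i^2\le3HE_n,
\]
because each term of this sum enters $E_n$ with a factor of at least $e^{-1}$. By Lemma~\ref{lem:spread} and the Borel--Cantelli lemma, $\{X_k:k\in W\}$ is $(m,2\log n)$-spread for large $n$. Theorem~\ref{thm:error} therefore gives
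\begin{equation}\label{eq:en}
e_n^2\le54L^2HE_n+C\eps_n^2\le2LE_n+C\eps_n^2 .
\end{equation}

Let $n$ be so large that $\tau_n\le H$. By the definition of the projection,
\begin{equation}\label{eq:normal}
(\theta_n-\theta_{n+1})/\tau_n-\hat G_n\in\mathcal N_\mP(\theta_{n+1}).
\end{equation}
Thus $\hat G_n^\top(\theta_{n+1}-\theta_n)\le-\tau_nD_n^2$, and
\[
J(\theta_{n+1})-J(\theta_n)\le-\tau_nD_n^2+\tau_ne_nD_n+\tfrac L2\tau_n^2D_n^2\le-\tfrac12\tau_nD_n^2+\tau_ne_n^2 .
\]
Furthermore, $E_{n+1}\le(1-16L\tau_n)E_n+\tau_nD_n^2$. Since $D_n\le C_g$, this shows that $(E_n)$ is bounded. Combining the last two inequalities with \eqref{eq:en}, we get
\[
V_{n+1}\le V_n-\tfrac14\tau_nD_n^2-2L\tau_nE_n+C\tau_n\eps_n^2 .
\]
Now $E_{n+1}\le E_n+HD_n^2$, and \eqref{eq:normal} gives $\bar\rho(\theta_{n+1})\le2D_n+e_n$. Together with \eqref{eq:en}, this proves \eqref{eq:descent}.

Let $n'$ be the first index with $\sum_{k=n}^{n'-1}\tau_k\ge1$. For large $n$ this sum is at most $2$, so \eqref{eq:descent} implies
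\[
\Sigma:=\sum_{k=n}^{n'-1}\tau_k\big(D_k^2+E_{k+1}+\bar\rho(\theta_{k+1})^2\big)\le C\big(|V_{n'}-V_n|+\eps_n^2\big).
\]
For $n\le k<n'$ we have $E_n\le e^{2/H}E_{k+1}$ and $\rho(\theta_n)\le\bar\rho(\theta_{k+1})+(2+L)\sqrt{2\Sigma}$. Squaring the second bound and averaging both with the weights $\tau_k$ gives $\rho(\theta_n)^2+E_n\le C\Sigma$, which proves \eqref{eq:last}.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let $(\theta_n)$ be generated by CSG with any of the four weights, let Assumption~\ref{ass:step} hold, and let $\eps_n$ be given by \eqref{eq:eps}. The following statements hold almost surely.
\begin{enumerate}
\item[\rm(a)] If $a>d/(d+2)$, then $J(\theta_n)$ converges and $\rho(\theta_n)\to0$. In particular, every accumulation point of $(\theta_n)$ is stationary.
\item[\rm(b)] Under Assumption~\ref{ass:loj}, the same is true for every $a\in(0,1]$. Moreover, with $J^*:=\lim J(\theta_n)$,
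\[
|J(\theta_n)-J^*|+\rho(\theta_n)^2=O(\omega_n)
\]
in each of the two cases
\[
\omega_n:=\begin{cases}
\eps_n^2&\text{if }\gamma=\frac12\text{ and }\liminf n\tau_n>S_0,\\[2pt]
\eps_n^{1/\gamma}+n^{-(1-a)/(2\gamma-1)}&\text{if }\gamma>\frac12,\ a<1\text{ and }\liminf n^a\tau_n>0.
\end{cases}
\]
Here $S_0$ depends only on $L$, $C_J$ and $\beta$.
\item[\rm(c)] If $J$ is strongly convex with minimizer $\theta^*$ and $\liminf n\tau_n>S_0$, then $\|\theta_n-\theta^*\|=O(\eps_n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $a(1+2/d)>1$ and $3a>1$, so $\sum\tau_n\eps_n^2<\infty$. By \eqref{eq:descent}, the bounded sequence $V_n+C\sum_{k\ge n}\tau_k\eps_k^2$ is eventually nonincreasing. Hence $V_n$ converges. By \eqref{eq:last}, $\rho(\theta_n)$ and $E_n$ tend to zero, and the claim follows.

(b) Put $y_n:=\dist(V_n,\mathcal C)$. Since $(E_n)$ is bounded and $2\gamma\ge1$, Assumption~\ref{ass:loj} gives $y_n^{2\gamma}\le C(\bar\rho(\theta_n)^2+E_n)$. Thus there are $c_1,C_1>0$ with
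\[
V_{n+1}\le V_n-2c_1\tau_ny_{n+1}^{2\gamma}+C_1\tau_n\eps_n^2
\]
for large $n$. If $\gamma=\frac12$, then $c_1$ depends only on $L$ and $C_J$. Let $\sigma_n:=(C_1\eps_n^2/c_1)^{1/(2\gamma)}$. For large $n$ we have $V_{n+1}\le V_n+\sigma_n$ and
\begin{equation}\label{eq:drop}
y_{n+1}\ge\sigma_n\quad\Longrightarrow\quad V_{n+1}\le V_n-c_1\tau_ny_{n+1}^{2\gamma}.
\end{equation}

We claim that, for large $n$ and every $z\in\R$,
\begin{equation}\label{eq:barrier}
V_n\le z\ \text{ and }\ \dist(z,\mathcal C)\ge2\sigma_n\quad\Longrightarrow\quad V_k\le z\ \text{ for all }k\ge n.
\end{equation}
Indeed, $V_k\le z<V_{k+1}$ would imply $V_{k+1}\le z+\sigma_k$. Then $y_{k+1}\ge\sigma_k$, which contradicts \eqref{eq:drop}.

If the bounded sequence $(V_n)$ did not converge, any $z\notin\mathcal C$ strictly between its lower and upper limit would violate \eqref{eq:barrier}. So $V_n$ has a limit $J^*$, and $J^*\in\mathcal C$ by \eqref{eq:drop} and $\sum\tau_n=\infty$. As in (a), $\rho(\theta_n)\to0$ and $J(\theta_n)\to J^*$. Taking $z=J^*-2\sigma_n$ in \eqref{eq:barrier} shows that $V_n-J^*>-2\sigma_n$ for large $n$.

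For the upper bound, note that $\sigma_n=O(\omega_{n+1})$ and that $\omega_n-\omega_{n+1}\le C_2\omega_{n+1}/n$ for large $n$, where $C_2$ depends only on $\beta$ and $\gamma$. Hence there is $n_1$ such that, for all $n\ge n_1$ and all sufficiently large $B$,
\begin{equation}\label{eq:super}
B\omega_{n+1}\ge\sigma_n,\qquad B\omega_n-c_1\tau_n(B\omega_{n+1})^{2\gamma}\le B\omega_{n+1}.
\end{equation}
For $\gamma=\frac12$, the second inequality holds if we set $S_0:=C_2/c_1$. For $\gamma>\frac12$, it holds because $\liminf n\tau_n\omega_{n+1}^{2\gamma-1}>0$.

Enlarge $n_1$ so that \eqref{eq:drop} and $y_n=|V_n-J^*|$ hold for $n\ge n_1$. Then enlarge $B$ so that $V_{n_1}-J^*\le B\omega_{n_1}$. If $V_n-J^*\le B\omega_n$ and $V_{n+1}-J^*>B\omega_{n+1}$ for some $n\ge n_1$, then \eqref{eq:drop} and \eqref{eq:super} give $V_{n+1}-J^*\le B\omega_{n+1}$, a contradiction. By induction, $|V_n-J^*|=O(\omega_n)$. Since $\omega_n$ is eventually decreasing and $\eps_n^2=O(\omega_n)$, inequality \eqref{eq:last} yields $\rho(\theta_n)^2+E_n=O(\omega_n)$. This proves (b).

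(c) This follows from (b), Remark~\ref{rem:loj} and $J(\theta)-J(\theta^*)\ge\frac\nu2\|\theta-\theta^*\|^2$.
\end{proof}

\begin{remark}\label{rem:main}
The norm in \eqref{eq:old} is a continuous function of $\theta_n$ that vanishes at stationary points. Part (a) and dominated convergence therefore turn \eqref{eq:old} into a limit. For $d\ge2$ and $\tau_n=\tau n^{-a}$ with $0<a<1$, part (c) reads $\|\theta_n-\theta^*\|=O(n^{-a/d})$. The choice $\tau_n=\log(n+1)/n$ needs no knowledge of problem constants and gives
\[
\|\theta_n-\theta^*\|=O\Big((\log n/n)^{1/d}+(\log\log n/n)^{1/2}\Big),
\]
which is smaller than the right side of \eqref{eq:conj}.
\end{remark}

\subsection{Constant stepsizes}

For constant stepsizes, the window used above contains only a bounded number of samples. We use earlier visits to a neighborhood of the current design instead.

\begin{theorem}[Convergence in time average]\label{thm:const}
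Let $J$ be $\nu$-strongly convex with $L_J$-Lipschitz gradient and minimizer $\theta^*$, and let $\tau_n=\tau\in(0,2/L_J)$. For each of the four weights, almost surely $\theta_n\to\theta^*$ and
\[
\frac1N\sum_{n=1}^N\|\theta_n-\theta^*\|=O\Big(N^{-1/d}+(\log\log N/N)^{1/2}\Big).
\]
\end{theorem}

\begin{proof}
The exact projected gradient step is a contraction with factor $q:=\max\{|1-\tau\nu|,|1-\tau L_J|\}<1$. Hence
\begin{equation}\label{eq:contr}
\|\theta_{n+1}-\theta^*\|\le q\|\theta_n-\theta^*\|+\tau e_n .
\end{equation}
Let $\bar d:=\max\{d,2\}$, $\Delta:=1+\diam\mP$ and $\eta\in(0,1]$. For each level $l\ge0$, partition
\[
\mP_l:=\{\theta\in\mP:\|\theta-\theta^*\|\le\Delta2^{-l}\}
\]
into at most $M$ Borel cells of diameter at most $\eta2^{-l}$, with $M$ independent of $l$. Put $m_l:=\lceil(2^l/\eta)^{\bar d}\rceil$.

The sample $X_n$ is independent of all samples drawn before step $n$, and these determine $\theta_n$. By optional skipping, the samples $X_n$ at the successive visits of $(\theta_n)$ to a fixed cell are independent with law $\mu$. If there are only finitely many visits, we continue this sequence with independent copies. Its first $m$ terms fail to be $(m,2\log m)$-spread with probability at most $m^{-2}$. These probabilities are summable over all levels $l$, all cells, and all $m\ge m_l$. Almost surely, we can therefore increase finitely many of the $m_l$ so that, for every cell of every level $l$, the first $m_l$ terms are $(m_l,2\log m_l)$-spread.

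Call step $n$ \emph{early at level $l$} if it is among the first $m_l$ visits to a cell of level $l$. If $n$ is large, $\theta_n\in\mP_l$, and $n$ is not early at level $l$, then Theorem~\ref{thm:error} gives
\begin{equation}\label{eq:cell}
e_n\le C_3(\eta2^{-l}+s_n),
\end{equation}
where $C_3$ is deterministic and independent of $\eta$ and $l$. Let $l(n)\le\infty$ be the least level at which $n$ is early. Then $\#\{n:l(n)=l\}\le Mm_l=O(2^{l\bar d})$. Consequently $l(n)\to\infty$ and
\begin{equation}\label{eq:count}
\sum_{n\le N}2^{-l(n)}\le N^{1-1/\bar d}+\sum_{l:\,2^l\le N^{1/\bar d}}Mm_l2^{-l}=O(N^{1-1/\bar d}).
\end{equation}
We apply \eqref{eq:cell} with the largest $l<l(n)$ such that $\theta_n\in\mP_l$. It exists for large $n$, since $\mP_0=\mP$ and every such $l$ has $m_l<n$. By maximality, $2^{-l}\le2\|\theta_n-\theta^*\|/\Delta+2^{1-l(n)}$. Choose $\eta$ so small that $q':=q+2\tau C_3\eta/\Delta<1$. Then \eqref{eq:contr} becomes
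\[
\|\theta_{n+1}-\theta^*\|\le q'\|\theta_n-\theta^*\|+C\big(2^{-l(n)}+s_n\big).
\]
This implies $\theta_n\to\theta^*$. Summing over $n$ and using \eqref{eq:count} gives the rate.
\end{proof}

\section{Sharpness of the rates}\label{sec:sharp}

In this section $d=\dpar$, and $\tau_n=\tau n^{-a}$ with $\tau\in(0,1]$ and $a\in[0,1)$. We fix one of the four weights and define, for $n\ge2$,
\[
b_n:=\begin{cases}\tau_n^{1/d}&\text{if }a>0,\\ (\log n)^{-2/d}&\text{if }a=0.\end{cases}
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\mP=[-1,1]\times[0,1]$ and $\theta_1\in\mP$. There is a problem \eqref{eq:problem} that satisfies Assumption~\ref{ass:reg} and has the following properties.
\begin{enumerate}
\item[\rm(a)] Every ball of radius $r\le1$ centered in $K$ has measure at least $cr^d$, for some $c>0$.
\item[\rm(b)] $J$ is $\frac12$-strongly convex, $\nabla J$ is $\frac32$-Lipschitz, and $\theta^*=0$.
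\item[\rm(c)] Almost surely, $\|\theta_n-\theta^*\|>\eta b_n$ for infinitely many $n$. Here $\eta>0$ depends only on $d$ and $\|\cdot\|_\mX$.
\end{enumerate}
\end{theorem}

For $d\ge2$ and $0<a<1$, this matches Theorem~\ref{thm:main}(c) up to a constant factor. For $a=0$ we have $\tau<2/L_J$, so it disproves \eqref{eq:conj}.

The idea is as follows. Write $\theta=(u,v)$. On certain intervals of $v$, an atom of $\mu$ pushes $v$ upward, while a diffuse part of $\mu$ pulls it back more strongly. The atom is resampled every few steps, but the pull is felt only after many samples have been collected nearby. We arrange that the iterates first reach the axis $v=0$ without visiting such an interval, and are later pushed into its lower end. They then climb until $\|\theta_n\|$ is of order $b_n$.

\subsection{The example}

Let $\mX:=(-1,3)^d$, $Q:=[1,2]^d$, $p_i:=(2^{-i},0,\dots,0)$ and $\varpi:=2^{-1/2}$. Let $\mu$ give mass $\varpi2^{-i}$ to $p_i$ for each $i\ge1$, and spread the remaining mass $1-\varpi>\frac14$ uniformly over $Q$. Property (a) holds. The support $K$ consists of three \emph{pieces} at positive distance from each other, namely $\{p_1\}$, $\{0,p_2,p_3,\dots\}$ and $Q$. Choose smooth functions on $\R^d$ whose values on $K$ are
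\[
\chi_1=\frac{1_{\{p_1\}}}{\mu(\{p_1\})},\qquad\chi_Q=\frac{1_Q}{\mu(Q)},\qquad\xi(x)=x_1\,1_{K\setminus Q}(x).
\]
The mean of $\xi$ is $\bar\xi=\varpi/3=1/\sqrt{18}$.

Let $\Gamma:\R\to[0,1]$ be smooth and even, with $\Gamma=1$ on $[-1,1]$ and $\Gamma=0$ outside $(-2,2)$. Put $\Gamma_s:=\Gamma(\cdot/s)$. Consider radii
\[
1=r_0>R_1>\delta_1>r_1>R_2>\delta_2>r_2>\cdots,
\]
each at most a quarter of its predecessor. They will be chosen in Lemma~\ref{lem:radii}. Define
\begin{gather*}
f(v):=3v\sum_{m\ge1}(\Gamma_{R_m}-\Gamma_{r_m})(v),\qquad
\phi(u):=\kappa u^2\Big(1-\sum_{m\ge1}(\Gamma_{R_m}+\Gamma_{\delta_m}-2\Gamma_{r_m})(u)\Big),\\
J(\theta):=\tfrac12(u^2+v^2)+v\phi(u),\\
j(\theta,x):=\chi_1(x)J(\theta)+\big(\chi_Q(x)-\chi_1(x)\big)\int_0^vf(s)\,\mathrm ds+\big(\xi(x)-\bar\xi\big)u .
\end{gather*}
The mean of $j(\theta,\cdot)$ is indeed $J(\theta)$. The summands for different $m$ have disjoint supports. Hence $f$ is Lipschitz, $|\phi(u)|\le\kappa u^2$, $|\phi'(u)|\le C_\Gamma\kappa|u|$, and $|\phi''(u)|\le C_\Gamma\kappa$ for $u\ne0$, where $C_\Gamma$ depends only on $\Gamma$. Fix $\kappa\in(0,\frac1{128}]$ with $C_\Gamma\kappa\le\frac14$. Then the gradient of $v\phi(u)$ is $\frac12$-Lipschitz and vanishes at $0$, so Assumption~\ref{ass:reg} and property (b) hold.

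Call this problem $\mathrm P_\infty$. For $m\ge0$, let $\mathrm P_m$ be the problem in which both sums stop after $m$ terms. For $m\ge1$, let $\mathrm P'_m$ be $\mathrm P_m$ with $\Gamma_{r_m}$ replaced by zero. The preceding bounds hold for all these problems. We run CSG on all of them with the same samples and the same $\theta_1$.

For each of them, $\theta_n\to0$ almost surely, by Theorem~\ref{thm:main}(c) or Theorem~\ref{thm:const}. By (a), a union bound over a net of $K$, and the Borel--Cantelli lemma, for large $n$ every point of $K$ is within $C(\log n/n)^{1/d}$ of some $X_k$ with $n/2\le k\le n$. Thus \eqref{eq:three} gives
\begin{equation}\label{eq:local}
\sup_{x\in K}\big(\|\theta_n-\theta_{k_n(x)}\|+\|x-X_{k_n(x)}\|_\mX\big)\le6\max_{n/2\le k\le n}\|\theta_k\|+C\Big(\frac{\log n}n\Big)^{1/d}\longrightarrow0 .
\end{equation}
So the active designs tend to $0$, and for large $n$ the sample $X_{k_n(x)}$ lies in the same piece as $x$. Write
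\[
h:=k_n(p_1),\qquad w_n:=\frac{\lambda_n(\{p_1\})}{\mu(\{p_1\})},\qquad
\zeta_n:=\int\xi(X_{k_n(x)})\,\lambda_n(\mathrm dx)-\bar\xi,\qquad I_n:=1_{\{X_n=p_1\}}.
\]
For large $n$ we have $\frac12\le w_n\le2$, and the two components of $\hat G_n$ are
\begin{align}
\hat G_n^u&=w_n\big(u_h+v_h\phi'(u_h)\big)+\zeta_n,\label{eq:Gu}\\
\hat G_n^v&=w_n\big(v_h+\phi(u_h)-f(v_h)\big)+\frac1{\mu(Q)}\sum_{k\le n:\,X_k\in Q}\alpha_kf(v_k).\label{eq:Gv}
\end{align}
If $I_n=1$, then $Z_n(p_1)=0$ and hence $\theta_h=\theta_n$.

\subsection{Reaching and leaving the axis}

\begin{lemma}\label{lem:land}
For $\mathrm P_m$ with $m<\infty$, almost surely $v_n=0$ for large $n$, and there are infinitely many $n$ with $I_n=1$ and $u_n\ne0$.
\end{lemma}

\begin{proof}
We first show that $|\zeta_n|\ge n^{-B}$ for some $B$ and large $n$. Let $i_0:=\lceil3\log_2n\rceil$. With probability at least $1-n^{-2}$, and hence almost surely for large $n$, all of $X_1,\dots,X_n$ lie in $Q\cup\{p_1,\dots,p_{i_0}\}$. Then all $\xi(X_k)$, $k\le n$, are multiples of $2^{-i_0}$.

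If $\lambda_n=\mu_{N_n}$, then $\zeta_n+\bar\xi\in[0,\frac12]$ is a fraction with denominator $q=N_n2^{i_0}$. As $\sqrt{18}$ is irrational,
\[
|\zeta_n|\ge\Big|(\zeta_n+\bar\xi)^2-\frac1{18}\Big|\ge\frac1{18q^2}.
\]
If $\lambda_n=\mu$, then all $p_i$ with $i>i_0$ receive the same index $k_n(p_i)$. Indeed, for large $n$ the minima defining $k_n^0(p_i)$ and $\pi_n(p_i)$ are attained only at samples in $\{p_2,\dots,p_{i_0}\}$, and for these $\|p_i-X_k\|_\mX=\|X_k\|_\mX-\|p_i\|_\mX$. These $p_i$ have total mass $\varpi2^{-i_0}$, and $Q$ contributes nothing to the integral defining $\zeta_n$. Hence $\zeta_n+\varpi/3\in\varpi4^{-i_0}\mathbb Z$, and $|\zeta_n|\ge\varpi4^{-i_0}/3$. This proves the bound in both cases.

Almost surely, $I_n=I_{n+1}=1$ for infinitely many $n$. For large such $n$ we have $|u_{n+1}|<1$, so \eqref{eq:Gu} gives $\tau_n|\zeta_n|\le5\max\{|u_n|,|u_{n+1}|\}$. Thus, for some $B'$,
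\begin{equation}\label{eq:kick}
I_n=1\ \text{ and }\ |u_n|\ge n^{-B'}\quad\text{for infinitely many }n.
\end{equation}
For large $n$ all active designs have norm at most $r_m$. There $f=0$ and $\phi(u)=\kappa u^2$, so
\[
v_{n+1}=\max\big\{0,\ v_n-\tau_nw_n(v_h+\kappa u_h^2)\big\}\le\big(1-\tfrac12\tau_nI_n\big)v_n .
\]
Since $\mu(\{p_1\})>\frac14$, we have $\sum_{k\le n}\tau_kI_k\ge\tau n^{1-a}/4$ for large $n$. Therefore $v_n$ decays faster than every power of $n$. At a large time $n$ as in \eqref{eq:kick}, the term $\tau_nw_n\kappa u_n^2$ exceeds $v_n$. Then $v_{n+1}=0$, and $v$ remains zero from then on.
\end{proof}

\begin{lemma}[Choice of the radii]\label{lem:radii}
The radii can be chosen deterministically so that the following holds almost surely for $\mathrm P_\infty$. For all large $m$ there is $T>m$ with
\begin{equation}\label{eq:start}
b_T\le R_m,\qquad v_k\notin(0,2R_m)\ \text{ for all }k\le T,\qquad v_{T+1}\ge(T+1)r_m .
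\end{equation}
\end{lemma}

\begin{proof}
We use repeatedly that a finite random set of reals misses $(0,s)$ with probability tending to one as $s\downarrow0$.

Suppose that the radii up to $r_{m-1}$ have been chosen, and let $(\tilde\theta_n)$ be the run for $\mathrm P_{m-1}$. By Lemma~\ref{lem:land}, only finitely many $\tilde v_k$ are nonzero, and by \eqref{eq:local} the active designs tend to $0$. So there is an almost surely finite $\sigma$ with the following property: for $n\ge\sigma$ we have $\tilde v_n=0$, and every index $k$ active in step $n$ satisfies $\tilde v_k=0$ and $|\tilde u_k|\le r_{m-1}$.

Choose $R_m\le r_{m-1}/4$, then $n_m>m$ with $b_{n_m}\le R_m$, and then $\delta_m\le R_m/4$, so that each of the following events has probability at least $1-2^{-m}$:
\begin{enumerate}
\item[(i)] $|\tilde u_k|,\tilde v_k\notin(0,2R_m)$ for all $k\le\sigma$;
\item[(ii)] $|\tilde u_k|\notin(0,2\delta_m)$ for all $k\le n_m$.
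\end{enumerate}
This defines $\mathrm P'_m$. Let $(\theta'_n)$ be its run, let $\phi$ refer to this problem, and put
\[
T:=\sup\{n:\theta'_k=\tilde\theta_k\text{ for all }k\le n\}.
\]

Assume (i) and (ii). The gradients $g(\theta,\cdot)$ of $\mathrm P_{m-1}$ and $\mathrm P'_m$ agree whenever $|u|,v\notin(0,2R_m)$, so (i) gives $T>\sigma$. In a step $n$ with $\sigma\le n\le T$, both runs have the same weights, and all active designs lie on the axis. On the axis, the gradient for $\mathrm P'_m$ is
\[
g\big((u,0),x\big)=\big(\chi_1(x)u+\xi(x)-\bar\xi,\ \chi_1(x)\phi(u)\big),
\]
and its first component is the same as for $\mathrm P_{m-1}$. Hence $u'_{n+1}=\tilde u_{n+1}$, and $v'_{n+1}>0$ if and only if
\[
\Psi_n:=\sum_{k\le n}\alpha_k\chi_1(X_k)\phi(\tilde u_k)<0,
\]
where the $\alpha_k$ are the weights of the run $(\tilde\theta_n)$. So $T$ is the first $n\ge\sigma$ with $\Psi_n<0$.

Since $\phi(0)=0$ and $\phi(u)\ge0$ for $2\delta_m\le|u|\le r_{m-1}$, property (ii) gives $T>n_m$. For large $n$ with $I_n=1$ and $\tilde u_n\ne0$, we have $\Psi_n=-w_n\kappa\tilde u_n^2<0$. Such $n$ exist by Lemma~\ref{lem:land}. Therefore $T<\infty$ and $v'_{T+1}>0$.

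Finally, choose $r_m\le\delta_m/4$ so small that, outside an event of probability at most $2^{-m}$, (i) and (ii) imply
\begin{enumerate}
\item[(iii)] $v'_{T+1}\ge(T+1)r_m$, and $|u'_k|\notin(0,2r_m)$ for all $k\le T$.
\end{enumerate}
Whatever the later radii are, the gradients of $\mathrm P_\infty$ and $\mathrm P'_m$ agree whenever $|u|,v\notin(0,2r_m)$. Under (i)--(iii), the two runs therefore agree up to time $T+1$, and \eqref{eq:start} holds. By the Borel--Cantelli lemma, (i)--(iii) hold for all large $m$.
\end{proof}

\subsection{The ascent}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It remains to prove (c) for $\mathrm P_\infty$ with the radii of Lemma~\ref{lem:radii}.

\emph{Step 1: two properties of the samples.}
Put $\ell_t:=\lceil100/\tau_t\rceil$ if $a>0$, and $\ell_t:=\lceil100\log t\rceil$ if $a=0$. This sequence is nondecreasing, and for large $t$,
\begin{equation}\label{eq:ell}
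100\log t\le\ell_t\le t,\qquad\tau_t\ell_t\ge100,\qquad\tau_tb_t^d\ell_t^2\le101^2 .
\end{equation}
Since $\mu(\{p_1\})>0.35$, Hoeffding's inequality shows that $\sum_{n=t}^{t+\ell_t-1}I_n<\ell_t/4$ has probability at most $e^{-\ell_t/50}\le t^{-2}$. As $\tau_n\ge\tau_t/2$ for $n\le2t$, almost surely
\begin{equation}\label{eq:push}
\sum_{n=t}^{t+\ell_t-1}\tau_nI_n\ge12\qquad\text{for large }t.
\end{equation}

Next, for fixed $\eta>0$, cover $Q$ by a grid of cubes of side $\eta b_n$. For large $n$ at most $n$ cubes are needed. Apply \eqref{eq:chernoff} with $z=3\log n$ to their intersections with $Q$, and note that $\log n/n=o(b_n^d)$. It follows that, almost surely for large $n$,
\begin{equation}\label{eq:ball}
\lambda_n(Q\cap B)\le C_4\eta^db_n^d\qquad\text{for every closed ball $B$ of radius }13\eta b_n,
\end{equation}
where $C_4$ depends only on $d$ and $\|\cdot\|_\mX$. We fix $\eta\le\frac1{14}$ with $36\cdot101^2\,C_4\eta^d\le\frac1{16}$.

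\emph{Step 2: a one-step inequality.}
Consider a realization for which all preceding almost sure statements hold, and suppose that $\|\theta_n\|\le\eta b_n$ for large $n$. Take $m$ large, let $T$ be as in \eqref{eq:start}, and write $r:=r_m$. For $n>T$ put
\[
M_n:=\max_{T<k\le n}v_k,\qquad S_n:=\sum_{T<k\le n}v_k .
\]
We will show that $M_n\to\infty$, which is impossible because $v_n\le1$.

For $n>T$, the right side of \eqref{eq:local} is at most $13\eta b_n$. By \eqref{eq:ball}, $\alpha_k\le C_4\eta^db_n^d$ whenever $X_k\in Q$. Moreover, all active designs have norm at most $14\eta b_n\le R_m$. By \eqref{eq:start}, active indices $k\le T$ thus have $v_k=0$. Since $\phi(u)\le0$ for $2r\le|u|\le R_m$, we also have $\phi(u_h)\le4\kappa r^2\le r/32$.

Suppose that $v_k\ge2r$ for $T<k\le n$. Then $f(v_k)=3v_k$ for every active $k$. As $v_{n+1}<1$, the projection does not decrease the second coordinate, and \eqref{eq:Gv} yields
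\begin{equation}\label{eq:onestep}
v_{n+1}\ge v_n+\tau_nI_nv_n-\tau_n\Big(\frac r{16}+12C_4\eta^db_n^dS_n\Big).
\end{equation}

\emph{Step 3: induction over blocks.}
Call a time $t>T$ \emph{good} if
\[
v_k\ge2r\ \text{ for }T<k\le t,\qquad M_t\ge tr,\qquad v_t\ge\tfrac34M_t,\qquad S_t\le2\ell_tM_t .
\]
By \eqref{eq:start}, $T+1$ is good. Let $t$ be good, and put $\ell:=\ell_t$ and $t':=t+\ell$. We claim that $t'$ is good and that $M_{t'}\ge5M_t$.

For $t\le n<t'$ we have $S_n\le3\ell M_n$ and $r\le M_n/\ell$. As long as \eqref{eq:onestep} applies, \eqref{eq:ell} and the choice of $\eta$ give
\begin{equation}\label{eq:block}
v_{n+1}\ge v_n+\tau_nI_nv_n-\frac{M_n}{8\ell}.
\end{equation}
So the gap $M_n-v_n$ grows by at most $M_n/(8\ell)$ in step $n$, and hence $M_{n+1}-v_{n+1}\le M_t/4+M_{n+1}/8$. In particular, $v_{n+1}\ge M_t/2\ge tr/2\ge2r$. By induction on $n$, \eqref{eq:block} holds throughout the block, and $v_n\ge M_t/2\ge 2r$ for $t\le n\le t'$.

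Summing \eqref{eq:block} and using \eqref{eq:push}, we obtain
\[
M_{t'}\ge v_{t'}\ge6M_t-\tfrac18M_{t'}.
\]
Thus $M_{t'}\ge5M_t\ge t'r$. The maximum $M_{t'}$ is therefore attained at a time in $(t,t']$. The gap vanishes at that time, so $M_{t'}-v_{t'}\le M_{t'}/8$. Finally, $S_{t'}\le2\ell M_t+\ell M_{t'}\le2\ell_{t'}M_{t'}$. This proves the claim. Iterating it gives $M_n\to\infty$, the desired contradiction.
\end{proof}

\section{Conclusion and Outlook}

On strongly convex problems in dimension $d\ge2$, with stepsizes $\tau_n=\tau n^{-a}$ and $0<a<1$, the worst-case almost sure rate of the last CSG iterate is exactly $\tau_n^{1/d}$, for all four weights. With constant stepsizes, the time average of the error obeys the rate predicted in \cite{PartII}, which is consistent with the experiments there. Rare excursions nevertheless rule out every polynomial almost sure rate for the last iterate.

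Several questions remain open. We have not shown that the threshold $d/(d+2)$ in Theorem~\ref{thm:main}(a) is necessary. Nor have we shown that our bounds are optimal for $\gamma>\frac12$, for $a=1$ or for $d=1$. Our example uses atoms and a minimizer on the boundary of $\mP$. It does not exclude that \eqref{eq:conj} holds for measures with a density bounded above and below, or that it holds in probability for general measures.

\end{document}
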